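\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\E{\mathbf{E}}
\def\P{\mathbf{P}}
\def\R{\mathbf{R}}
\def\Z{\mathbf{Z}}
\def\1{\mathbf{1}}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ep{\epsilon}
\def\ka{\varkappa}
\def\la{\lambda}
\def\om{\omega}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The fractional law of large numbers with time-dependent rates:
a logarithmic threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Malafeyev obtained a fractional law of large numbers for
interacting agents whose waiting times have power tails, and indicated an
extension to time-dependent transition rates. We show that continuity in time
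is not enough for this extension. There is a tail index $\be(t)$, with modulus
of continuity $O(1/\log(1/r))$, for which even a two-state system has no limit
as the number of agents grows. This order is sharp for Pareto waiting times
whose index depends on time only and stays in a compact subinterval of $(0,1)$:
the limit exists if the modulus is at most $\de/\log(1/r)$ for small $r$, with
$\de$ small enough. The same dichotomy holds for the martingale problem of
one-dimensional stable-like processes of variable order below one, one-sided
or symmetric. In this range Bass's Dini condition can therefore be dropped,
whereas continuity of the order does not imply uniqueness.
\end{abstract}

\section*{Preface}

A large pool of agents who revise their strategies at exponential times follows
a deterministic kinetic equation. The transition rates may be changed in time,
for instance by a principal, and piecewise continuity of these changes is all
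that the law of large numbers (LLN) needs \cite[Theorem 2.5.1]{KM}.

If the waiting times have power tails, the limit becomes random. For rates that
do not depend on time it is the solution of a kinetic equation run on a random
clock \cite[Theorem 2.14.1]{KM}. Section 2.14 of \cite{KM} ends by asserting,
without proof, that the limiting fractional equation carries over to
time-dependent rates. In that model the rates also set the tail index, so that
the index then varies with time.

We ask how far the fractional LLN can be extended in this direction. Our main
result is an example with continuous rates and no limit. Its mechanism is that
the revisions accumulate at the moments when the index is slightly lower.
The fine structure of the index decides where they accumulate on the next
coarser time scale. This effect can be made to grow from scale to scale, so that
the system remembers the finest scale it can resolve, which is set by the number
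of agents. We complement the example with a convergence theorem, for an index
depending on time only, which shows that its regularity cannot be improved by
more than a constant factor.

\section*{Basic notation}

We write $\|f\|$ for the sup-norm of a function, and $C_b^\infty$ for the space
of smooth functions on $\R$ that are bounded together with each derivative.
The unit simplex in $\R^d$ is $\Sigma_d$, and $e_1,\dots,e_d$ is the standard
basis. The modulus of continuity and the {\it logarithmic constant} of $f$ are
\[
\om_f(r)=\sup_{|s-t|\le r}|f(s)-f(t)|,
\qquad
\ka(f)=\limsup_{r\to0}\om_f(r)\log(1/r).
\]

\section{Introduction: the model and main results}

Let $Q(t,x)$, $t\ge0$, $x\in\Sigma_d$, be Kolmogorov $d\times d$ matrices,
continuous in $(t,x)$ and Lipschitz in $x$ uniformly in $t$. Fix $\al>0$, set
\[
A(t,x)=\sum_i x_i|Q_{ii}(t,x)|,
\]
and assume that $\al A$ takes values in an interval $[b_-,b_+]\subset(0,1)$.

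The system of $N$ agents is described by a Markov chain $(X_k,S_k)$.
Here $X_k\in\Sigma_d\cap\Z^d/N$ is the distribution of the agents after $k$
revisions and $S_k$ is the elapsed time, with $S_0=0$. From $(x,s)$ the chain
moves to
\begin{equation}
\label{eqchain}
\left(x-\frac{e_i}{N}+\frac{e_j}{N},\ s+N^{-1/b}Y\right),
\qquad b=\al A(s,x).
\end{equation}
The pair $i\ne j$ is drawn with probability $x_iQ_{ij}(s,x)/A(s,x)$, and $Y$ is
drawn independently from the Pareto law $\P(Y>y)=y^{-b}$, $y\ge1$. The state of
the system at time $t$ is
\begin{equation}
\label{eqtilde}
\tilde X^N(t)=X_{k(t)},\qquad k(t)=\min\{k:S_k\ge t\}.
\end{equation}
This is the construction of \cite[Section 2.14]{KM}, with exact power tails and
with $Q$ evaluated at the current time. The {\it fractional LLN} is the statement
that $\tilde X^N$ converges in distribution as $N\to\infty$, provided the
initial states converge.

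From now on we assume that the index depends on time only:
\begin{equation}
\label{eqindex}
\al A(t,x)=\be(t).
\end{equation}
This holds when all agents are equally ready to revise. Their choice of a new
strategy may still depend on $x$. We prove the following.

(1) If $\ka(\be)$ is below a positive constant depending only on $b_\pm$, the
fractional LLN holds (Theorem \ref{thLLN}).

(2) There is an index $\be$ with $\ka(\be)<10^5$, uniformly as close to $1/2$ as
one wishes, for which it fails already with two states. With five states, the
expected share of a certain group of strategies is at most $0.004$ along one
sequence of $N$ and at least $0.4$ along another (Theorem \ref{thfail}).

Both results come from the corresponding statements about uniqueness for the
limiting clock, Theorems \ref{thunique} and \ref{thnonunique}. The clock is
introduced in Section \ref{secclock}. Sections \ref{secsmall} and \ref{seclarge}
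can be read independently of each other. Earlier work is discussed in the Appendix.

\section{Preliminaries: the clock process}
\label{secclock}

Under \eqref{eqindex} the sequence $S_k$ is itself a Markov chain. At no extra
cost we allow it to make steps of both signs. Fix $\vartheta\in[0,1]$ and set
\[
\nu_b(dy)=b|y|^{-1-b}\big(\vartheta\1_{y>0}+(1-\vartheta)\1_{y<0}\big)dy,
\qquad
L_bf(s)=\int[f(s+y)-f(s)]\,\nu_b(dy).
\]
Let $L_b^N$ be the same operator with the integration restricted to
$|y|\ge N^{-1/b}$. This set has $\nu_b$-measure $N$. For a continuous
$\be:\R\to[b_-,b_+]$ put
\[
Lf(s)=L_{\be(s)}f(s),\qquad L^Nf(s)=L^N_{\be(s)}f(s).
\]
Let $S_k$ be the chain with the transition operator $\1+L^N/N$, started at a point
$s_0$, and let $S^N(u)=S_{\lfloor Nu\rfloor}$. For $\vartheta=1$ and $s_0=0$ this
is the clock in \eqref{eqchain}. For $\vartheta=1/2$ the operator $L$ is, up to a
positive continuous factor, the fractional Laplacian $-(-\Delta)^{\be(s)/2}$ of
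variable order.

The operators $L_b$ and $L_b^N$ multiply $e^{i\xi s}$ by numbers $-\psi_b(\xi)$
and $-\psi_b^N(\xi)$. For $\pm\xi>0$,
\[
\psi_b(\xi)=c_\pm(b)|\xi|^b,\qquad
c_\pm(b)=\Gamma(1-b)\left(\cos\frac{\pi b}2\mp i(2\vartheta-1)\sin\frac{\pi b}2\right).
\]
The functions $c_\pm$ are smooth, and their real parts are bounded away from zero
on $[b_-,b_+]$. With $y_0=N^{-1/b}$ we have
\begin{equation}
\label{eqsymb}
|\psi_b^N(\xi)-\psi_b(\xi)|\le\frac{b}{1-b}|\xi|y_0^{1-b},
\qquad
|\psi_b^N(\xi)-N|\le\frac{2bN}{|\xi|y_0}.
\end{equation}
The first bound follows from $|1-e^{i\xi y}|\le|\xi y|$, and the second from
integration by parts.

A c\`adl\`ag process $S$ solves the {\it martingale problem} for $L$ if
$f(S(u))-\int_0^uLf(S(v))\,dv$ is a martingale for each $f\in C_b^\infty$.

We shall observe the chain through the probability measures
\begin{equation}
\label{eqV}
V_N^q=\frac qN\sum_{k\ge0}\left(1-\frac qN\right)^k\P(S_k\in\cdot),
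\qquad q\in\{1,2\},\quad N\ge4.
\end{equation}
Separating the term $k=0$ gives
$(1-q/N)\int L^Nf\,dV_N^q=q\big(\int f\,dV_N^q-f(s_0)\big)$. Hence, for every
bounded measurable $f$,
\begin{equation}
\label{eqres}
\left|\int L^Nf\,dV_N^q\right|\le8\|f\|.
\end{equation}

The next statement is routine.

\begin{prop}
\label{proptight}
The processes $S^N$ are tight in the Skorokhod space, and the measures $V_N^q$
are tight. If $S^N$ converges in distribution to $S$ along a subsequence, then
$S$ solves the martingale problem for $L$, and along this subsequence
\begin{equation}
\label{eqVlim}
V_N^q\to q\int_0^\infty e^{-qu}\P(S(u)\in\cdot)\,du\quad\text{weakly}.
\end{equation}
If $\vartheta=1$, then $S$ is almost surely strictly increasing and unbounded.
\end{prop}

\begin{proof}
We can write $|S_{k+1}-S_k|=(NU_k)^{-1/\be(S_k)}$ with independent variables
$U_k$ uniform on $(0,1)$. This is at most
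$\zeta_k=(NU_k)^{-1/b_-}+(NU_k)^{-1/b_+}$, and
\[
N\,\E\min(1,\zeta_k/R)\le CR^{-b_-},\qquad R\ge1.
\]
Thus the first $Nu$ steps have total length above $R$ with probability at most
$CuR^{-b_-}$. Likewise, for $\ep\le1$, the $m$ steps following any stopping time
have total length above $\ep$ with probability at most $Cm/(N\ep)$. The first
bound gives the tightness of $V_N^q$, and the two together are the hypotheses of
Aldous's tightness criterion \cite{Ald}.

The sequence $f(S_k)-N^{-1}\sum_{j<k}L^Nf(S_j)$ is a martingale. For
$f\in C_b^\infty$ the functions $L^Nf$ converge uniformly to the bounded
continuous function $Lf$, so the martingale property passes to the limit. Also
$\E f(S^N(u))\to\E f(S(u))$ for all but countably many $u$, which gives
\eqref{eqVlim} by dominated convergence.

Finally, let $\vartheta=1$ and $z\ge1$. A step with $NU_k\le z$ has length at
least $z^{-1/b_-}$. The number of such steps with $Nu<k<Nu'$ is asymptotically
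Poisson with mean $z(u'-u)$. Letting $z\to\infty$ shows that $S$ is strictly
increasing, and letting $u'\to\infty$ shows that it is unbounded.
\end{proof}

\section{Fractional LLN: small logarithmic constant}
\label{secsmall}

In this section $C$ denotes constants depending only on $b_\pm$. We shall invert
$q-L$ approximately on very wide frequency bands, on each of which $\log|\xi|$
changes by a bounded factor.

Let $\la_m=2^m$ and $R_m=e^{\la_m}$, so that $R_m=R_{m-1}^2$. Fix a smooth even
function $\chi$ equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Let $P_m$ be
the Fourier multiplier $\chi(\xi/R_m)$. The symbol of $P_m-P_{m-1}$ is supported
in the band
\[
B_m=\{\xi:R_{m-1}\le|\xi|\le2R_m\}.
\]

For a function $M$ on $B_m$ let $\|M\|_m$ be the infimum of the total variations
of complex measures $\mu$ such that $M(\xi)=\int e^{i\xi y}\mu(dy)$ on $B_m$.
This is a Banach algebra norm, being a quotient norm of the convolution algebra
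of measures. If $v=(P_m-P_{m-1})u$ with a bounded $u$, then
$M(D)v(s)=\int v(s+y)\mu(dy)$ does not depend on the choice of $\mu$, and
$\|M(D)v\|\le\|M\|_m\|v\|$.

\begin{prop}
\label{propmult}
Let $m\ge2$, $q>0$ and $a,a',b\in[b_-,b_+]$. Then
\begin{equation}
\label{eqmult1}
\left\|\frac1{q+\psi_b}\right\|_m\le\min\left(\frac1q,\ CR_{m-1}^{-b}\right).
\end{equation}
If $|a-b|\le1/\la_m$ and $|a'-b|\le1/\la_m$, then
\begin{equation}
\label{eqmult2}
\left\|\frac{\psi_a-\psi_{a'}}{q+\psi_b}\right\|_m\le C\la_m|a-a'|.
\end{equation}
\end{prop}

\begin{proof}
The function $q/(q+\psi_b)$ is the characteristic function of the L\'evy process
generated by $L_b$, taken at an independent exponential time. Hence its norm is
at most $1$, and
\begin{equation}
\label{eqmult3}
\|\psi_b/(q+\psi_b)\|_m\le2.
\end{equation}
Take a smooth $\zeta\ge0$ supported in $[1,2]$ and not identically zero. For
$\xi\in B_m$ and $0\le\gamma\le1$,
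\begin{align*}
\int_{R_{m-1}/2}^{2R_m}\zeta(\pm\xi/t)\,\frac{dt}{t^{1+\gamma}}
&=\1_{\pm\xi>0}\,|\xi|^{-\gamma}\int_1^2\zeta(z)z^{\gamma-1}dz,\\
\int_1^{2R_m}\chi(\xi/t)\,\frac{dt}t
&=\log\frac{2R_m}{|\xi|}+\int_1^2\chi(z)\frac{dz}z.
\end{align*}
The norms of $\zeta(\pm\xi/t)$ and $\chi(\xi/t)$ are bounded uniformly in $t$.
The first identity with $\gamma=b$ gives $\|1/\psi_b\|_m\le CR_{m-1}^{-b}$, which
together with \eqref{eqmult3} proves \eqref{eqmult1}.

The first identity with $\gamma=0$ and the second identity show that
$\1_{\pm\xi>0}$ and $\log|\xi|$ have norms at most $C\la_m$. Since
\[
\log\psi_a=a\log|\xi|+\1_{\xi>0}\log c_+(a)+\1_{\xi<0}\log c_-(a),
\]
the map $a\mapsto\log\psi_a$ is Lipschitz with constant $C\la_m$. In particular,
$\log\psi_a-\log\psi_b$ and $\log\psi_{a'}-\log\psi_b$ have norms at most $C$.
Taking exponentials in the Banach algebra, we get
$\|\psi_a/\psi_b-\psi_{a'}/\psi_b\|_m\le C\la_m|a-a'|$. Combined with
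\eqref{eqmult3}, this yields \eqref{eqmult2}.
\end{proof}

\begin{prop}
\label{propW}
There is $\de=\de(b_-,b_+)>0$ with the following property. Suppose that
$\ka(\be)<\de$ and that $q$ is large enough, depending on $\be$. If $W$ is a
finite signed measure on $\R$ and $\int(q-L)f\,dW=0$ for all $f\in C_b^\infty$,
then $W=0$.
\end{prop}

\begin{proof}
The number $\de\le b_-/8$ will be fixed at the end. Take $m_0$ large, depending on
$\de$ and $\be$, and let $q\ge1$. Set $\Delta_{m_0}=P_{m_0}$,
$\Delta_m=P_m-P_{m-1}$ for $m>m_0$, and
\[
d_m=\sup\left\{\left|\int\Delta_mu\,dW\right|:\ u\text{ continuous},\ \|u\|\le1\right\}.
\]
The sequence $d_m$ is bounded, because $W$ is finite.

Fix $m\ge m_0$ and $v=\Delta_mu$ with $\|u\|\le1$. We claim that there is
$f\in C_b^\infty$ for which the error $e=(q-L)f-v$ satisfies
\begin{equation}
\label{eqerror}
\|e\|\le C\de,\qquad\om_e(r)\le\frac{C\de\la_m}{\log(1/r)}\quad(0<r<1).
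\end{equation}

For $m=m_0$ take $f=v/q$, so that $e=-Lv/q$. Up to factors depending on $m_0$, we
have $\|e\|\le1/q$ and $\om_e(r)\le(r+\om_\be(r))/q$. So \eqref{eqerror} holds for
all large $q$.

Now let $m>m_0$ and $\rho=R_m^{b_-/4}$. Choose a smooth non-negative partition of
unity $\eta_i(s)=\eta_0(\rho s-i)$, $i\in\Z$, with $\supp\eta_0\subset[-1,1]$, and
put $b_i=\be(i/\rho)$. Since $m_0$ is large,
\begin{equation}
\label{eqfreeze}
|\be(t)-b_i|\le2\om_\be(1/\rho)\le\frac{8\de}{b_-\la_m}\le\frac1{\la_m}
\quad\text{if }|t-i/\rho|\le2/\rho.
\end{equation}
Define
\[
F_i=(q+\psi_{b_i})^{-1}(D)v,\qquad f=\sum_i\eta_iF_i.
\]
By \eqref{eqmult1}, $\|F_i\|\le C\rho^{-2}$. As $\|v^{(j)}\|\le CR_m^j$ and
$\rho\le R_m$, the same bound \eqref{eqmult1} gives $\|f^{(j)}\|\le CR_m^j/q$ for
$j\le2$. Clearly $f\in C_b^\infty$.

Let $E(s,a)=(q-L_a)f(s)-v(s)$, so that $e(s)=E(s,\be(s))$. The bounds on $f$ imply
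$|\partial_sE|\le CR_m^2$. Moreover,
\[
E(s,a)=\sum_i\eta_i(s)\left[\frac{\psi_a-\psi_{b_i}}{q+\psi_{b_i}}(D)v\right](s)-I(s,a),
\]
where
\[
I(s,a)=\int\sum_i[\eta_i(s+y)-\eta_i(s)]F_i(s+y)\,\nu_a(dy).
\]
The integrand is at most $C\rho^{-2}\min(1,\rho|y|)\le C\rho^{-1}\min(1,|y|)$ in
magnitude, and $\partial_a\nu_a=(1/a-\log|y|)\nu_a$. Therefore
$|I|+|\partial_aI|\le C/\rho\le C\de$.

From \eqref{eqmult2} and \eqref{eqfreeze} we now obtain $\|e\|\le C\de$. For
$r=|s-t|\le1/\rho$ they also give
\begin{align*}
|e(t)-e(s)|&\le|E(t,\be(t))-E(s,\be(t))|+|E(s,\be(t))-E(s,\be(s))|\\
&\le CR_m^2r+C\la_m\om_\be(r).
\end{align*}
If $r\le R_m^{-4}$, then $R_m^2r\le\sqrt r$, and both $\sqrt r$ and $\om_\be(r)$
are at most $\de/\log(1/r)$. If $R_m^{-4}<r<1$, then $\la_m/\log(1/r)\ge1/4$, and
the bound on $\|e\|$ suffices. This proves \eqref{eqerror}.

Splitting the kernel of $P_j$ at the distance $R_j^{-1/2}$ from the origin, we
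deduce from \eqref{eqerror} that
\[
\|e-P_je\|\le C\om_e(R_j^{-1/2})+C\|e\|R_j^{-1/2}\le C\de\min(1,2^{m-j}).
\]
In particular $e=\sum_{k\ge m_0}\Delta_ke$, with uniform convergence. For $k>m_0$
we have $\Delta_kP_{k-2}=0$, so that $\Delta_ke=\Delta_k(e-P_{k-2}e)$. Since
$\int v\,dW=-\int e\,dW$, it follows that
\[
d_m\le C\de\sum_{k\ge m_0}\min(1,2^{m-k})\,d_k,\qquad m\ge m_0.
\]
We multiply by $2^{-m/2}$ and sum over $m$, using
$\sum_m2^{-m/2}\min(1,2^{m-k})\le6\cdot2^{-k/2}$:
\[
\sum_m2^{-m/2}d_m\le6C\de\sum_k2^{-k/2}d_k<\infty.
\]
Fix $\de$ so that $6C\de<1$. Then all $d_m$ vanish. Hence $\int P_mu\,dW=0$ for all
$m\ge m_0$ and all bounded continuous $u$, and letting $m\to\infty$ gives $W=0$.
\end{proof}

\begin{theorem}
\label{thunique}
Let $\be:\R\to[b_-,b_+]\subset(0,1)$ satisfy $\ka(\be)<\de(b_-,b_+)$. Then, for any
$\vartheta\in[0,1]$ and any starting point, the martingale problem for $L$ has a
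solution $S$, unique in law, and $S^N$ converges to $S$ in distribution.
\end{theorem}

\begin{proof}
If $S$ is a solution with an initial law $\mu$, the measure
$U=\int_0^\infty e^{-qu}\P(S(u)\in\cdot)\,du$ satisfies
$\int(q-L)f\,dU=\int f\,d\mu$. By Proposition \ref{propW}, $\mu$ determines $U$
for all large $q$. By uniqueness of Laplace transforms and right continuity, $\mu$
determines the law of $S(u)$ for every $u$. Uniqueness of the one-dimensional
distributions for every initial law implies uniqueness in law
\cite[Chapter 4, Theorem 4.2 and Corollary 4.3]{EK}. Existence and convergence now
follow from Proposition \ref{proptight}.
\end{proof}

Let us return to the agents. On an interval $[0,T]$ the process \eqref{eqtilde}
involves only the values of $Q$ on $[0,T]$. So we may take $Q$ and $\be$ to be
constant in time on each side of this interval.

\begin{theorem}
\label{thLLN}
Let $Q$ be continuous on $[0,T]\times\Sigma_d$ and Lipschitz in $x$ uniformly in
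$t$. Assume \eqref{eqindex}, with $\be:[0,T]\to[b_-,b_+]\subset(0,1)$ and
$\ka(\be)<\de(b_-,b_+)$. Suppose that the initial states converge to $x$.
Then $\tilde X^N$ converges in distribution, for the uniform norm on $[0,T]$, to
\[
\tilde X(t)=X(\tau(t)),\qquad\tau(t)=\inf\{u:S(u)\ge t\}.
\]
Here $S$ is the process of Theorem \ref{thunique} with $\vartheta=1$ and $S(0)=0$,
and
\begin{equation}
\label{eqkin}
\dot X(u)=g(S(u),X(u)),\quad X(0)=x,\qquad g(s,x)=\frac{\al\,xQ(s,x)}{\be(s)}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\Phi(S)$ denote the solution of \eqref{eqkin} for a given path $S$. Skorokhod
convergence implies convergence at almost every time. So, by Gronwall's lemma,
$\Phi$ is continuous from the Skorokhod topology to that of locally uniform
convergence.

We have $X_{k+1}-X_k=g(S_k,X_k)/N+\xi_k$, where $\xi_k$ are martingale differences
of size $O(1/N)$. By Doob's inequality and Gronwall's lemma,
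$X_{\lfloor Nu\rfloor}-\Phi(S^N)(u)\to0$ in probability, locally uniformly in $u$.

Next, $k(t)/N=\inf\{u:S^N(u)\ge t\}$. If non-decreasing paths converge to a strictly
increasing unbounded path, then their inverses converge to its continuous inverse,
uniformly on $[0,T]$. By Proposition \ref{proptight} this applies to almost every
path of $S$. It remains to use Theorem \ref{thunique} and the continuous mapping
theorem.
\end{proof}

\section{Failure of the fractional LLN: large logarithmic constant}
\label{seclarge}

We now construct the index. No attempt is made to optimize the constants. Let
\[
J=2000,\qquad c=2\log64,\qquad K=Jc,\qquad N_n=2^{J^n}.
\]
Thus $N_{n+1}=N_n^J$ and $e^{2c/J}<1.01$. The numbers $N_n$ will serve both as the
frequencies in $\be$ and as the sizes of the population.

For each sign $\varepsilon=\pm1$ fix two smooth $1$-periodic functions
$\phi_0^\varepsilon,\phi_1^\varepsilon:\R\to[0,1]$ with disjoint supports, whose
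mean values $p_0^\varepsilon,p_1^\varepsilon$ satisfy
\begin{equation}
\label{eqp}
p_0^\varepsilon+p_1^\varepsilon\ge1-e^{-3K},
\qquad
p_1^\varepsilon/p_0^\varepsilon=64\cdot128^{\varepsilon}e^{-K}.
\end{equation}
Let $\gamma>0$ be a lower bound for the distance between the two supports, valid for
both signs. Let $n_0$ be a large odd integer, to be chosen last.

A {\it word of level} $n\ge n_0$ is a sequence $w=(w_{n_0},\dots,w_{n-1})$ of zeros
and ones. The only word of level $n_0$ is the empty word $\emptyset$. For $w$ of
level $n$ let
\[
\sigma(w)=(-1)^{\text{number of zeros in }w},\qquad\varepsilon(w)=(-1)^n\sigma(w),
\]
and define smooth weights recursively by
\[
\varphi_\emptyset=1,\qquad
\varphi_{wi}(s)=\varphi_w(s)\,\phi_i^{\varepsilon(w)}(N_ns),\quad i=0,1.
\]
Looking at the first letter where two words of level $n+1$ differ, we see that the
supports of their weights are at least $\gamma/N_n$ apart. Let $H_n$ be the union of
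the sets $\supp\varphi_{w1}$ over the words $w$ of level $n$, and let
\[
g_n(s)=\big(1-\gamma^{-1}N_n\dist(s,H_n)\big)^+.
\]
Then $0\le g_n\le1$, and $g_n=i$ on $\supp\varphi_{wi}$. Our index is
\begin{equation}
\label{eqbeta}
\be(s)=\frac12-K\sum_{n\ge n_0}\frac{g_n(s)}{\log N_n}.
\end{equation}

\begin{prop}
\label{propmod}
The function $\be$ is continuous and $1$-periodic, $\ka(\be)<10^5$, and
$0\le1/2-\be\le2K/\log N_{n_0}$.
\end{prop}

\begin{proof}
Only the bound on $\ka(\be)$ needs a proof. We have
\[
\om_\be(r)\le K\sum_{n\ge n_0}\frac{\min(1,N_nr/\gamma)}{\log N_n}.
\]
The terms with $N_n\le r^{-1/2}$ contribute $O(\sqrt r)$. The others contribute at
most $4K/\log(1/r)$, and $4K<10^5$.
\end{proof}

We take $n_0$ so large that $1/3\le\be\le1/2$. Put
\[
Z_n=\sum_{m\ge n}J^{n-m}g_m,\qquad\text{so that}\quad
0\le Z_n\le2,\quad KZ_n=Kg_n+cZ_{n+1}.
\]
If $w$ has level $n$, the functions $g_m$ with $m<n$ are constant on
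$\supp\varphi_w$. Hence there is a constant $b_w\in[1/3,1/2]$ such that
\begin{equation}
\label{eqtilt}
N_n^{\be(s)}=N_n^{b_w}e^{-KZ_n(s)},\qquad s\in\supp\varphi_w.
\end{equation}

Consider the chain with $N=N_\ell$, where $\ell\ge n_0$. Let $V=V_N^q$ be either of
the measures \eqref{eqV}, with arbitrary $s_0$ and $\vartheta$, and let
\[
v_w=\int\varphi_w\,dV.
\]
The shortest steps of this chain are much shorter than the periods $1/N_n$ with
$n\le\ell$, and much longer than $1/N_{\ell+1}$. Accordingly we set
\[
\rho_n=e^{-KZ_n}\quad(n\le\ell),\qquad\rho_{\ell+1}=1.
\]
The next statement says that $N_ns$ is almost uniformly distributed modulo $1$ under
the measure $\varphi_w\rho_nV$. We write $a\approx_kb$ if
$1.01^{-k}\le a/b\le1.01^k$.

\begin{prop}
\label{propequi}
If $n_0$ is large enough, then for all $\ell\ge n_0$, all $q,s_0,\vartheta$, and all
words $w$ of level $n\le\ell+1$, we have $v_w>0$ and
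\begin{gather}
\label{eqequi}
\int\varphi_{wi}\rho_n\,dV\approx_1p_i^{\varepsilon(w)}\int\varphi_w\rho_n\,dV,
\qquad i=0,1,\\
\label{eqleft}
0\le v_w-v_{w0}-v_{w1}\le2e^{-K}v_w.
\end{gather}
\end{prop}

\begin{proof}
In this proof $C$ depends only on the four functions $\phi_i^\varepsilon$. The symbol
$o(1)$ refers to $n_0\to\infty$ and is uniform in $\ell,n,w,s,q,s_0,\vartheta$. Let
$a=\frac12e^{-2K}\min_{i,\varepsilon}p_i^\varepsilon$. We argue by induction on $n$,
with the hypothesis
\begin{equation}
\label{eqlower}
v_w\ge a^{n-n_0},
\end{equation}
which holds for the empty word.

Fix an integer $k\ne0$, and put $\xi=2\pi kN_n$ and $f(s)=\varphi_w(s)e^{i\xi s}$. The
Lipschitz constant of $\varphi_w$ is at most $CN_{n-1}$. Since $\be\le1/2$,
\[
|L^Nf(s)+\psi^N_{\be(s)}(\xi)f(s)|
\le\int|\varphi_w(s+y)-\varphi_w(s)|\,\nu_{\be(s)}(dy)\le CN_{n-1}^{1/2}.
\]
By \eqref{eqres},
\begin{equation}
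\label{eqtest}
\left|\int\varphi_w(s)e^{i\xi s}\psi^N_{\be(s)}(\xi)\,V(ds)\right|\le CN_{n-1}^{1/2}.
\end{equation}

The cutoff $y_0=N^{-1/\be(s)}$ lies between $N^{-3}$ and $N^{-2}$. If $n\le\ell$, then
$N_ny_0\le1/N_n$. The first bound in \eqref{eqsymb} and the relation $\be=1/2+o(1)$
then give
\[
\psi^N_{\be(s)}(\xi)=N_n^{\be(s)}\big(\psi_{1/2}(2\pi k)+o(1)\big).
\]
If $n=\ell+1$, then $N_ny_0\ge N^{J-3}$, and the second bound in \eqref{eqsymb} gives
$\psi^N_{\be(s)}(\xi)=N(1+o(1))$. By \eqref{eqtilt}, in both cases
\[
\psi^N_{\be(s)}(\xi)=\Omega\,\rho_n(s)\,(z+o(1)),\qquad s\in\supp\varphi_w,
\]
where $\Omega\ge N_{n-1}$ and $z$ do not depend on $s$, and $|z|\ge1$.

Let $\pi_w$ be the image of $\varphi_w\rho_nV$ under the map $s\mapsto N_ns\bmod1$,
normalized to have mass one. Its mass before the normalization is at least
$e^{-2K}v_w$. By \eqref{eqtest} and \eqref{eqlower},
\[
\left|\int e^{2\pi ikt}\pi_w(dt)\right|
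\le o(1)+Ce^{2K}a^{-(n-n_0)}N_{n-1}^{-1/2}=o(1),
\]
because $N_n$ grows doubly exponentially.

Approximate the four functions $\phi_i^\varepsilon$ uniformly by trigonometric
polynomials. This involves finitely many $k$, chosen independently of $n_0$. So, for
large $n_0$, the integrals $\int\phi_i^\varepsilon\,d\pi_w$ are as close to
$p_i^\varepsilon$ as we wish. This gives \eqref{eqequi} and, by \eqref{eqp},
\[
\int(\varphi_w-\varphi_{w0}-\varphi_{w1})\rho_n\,dV\le2e^{-3K}\int\varphi_w\rho_n\,dV.
\]
The integrand on the left is non-negative and $e^{-2K}\le\rho_n\le1$, so
\eqref{eqleft} follows. Finally, \eqref{eqequi} implies $v_{wi}\ge av_w$, which is
\eqref{eqlower} at the next level.
\end{proof}

Fix such an $n_0$, and let $\varphi=\varphi_0$ be the weight of the one-letter word
$0$. It is a smooth periodic function with values in $[0,1]$. The key point is that
its integral against $V$ remembers the parity of $\ell$, however large $\ell$ is.

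\begin{prop}
\label{propparity}
For all $\ell\ge n_0$, $q\in\{1,2\}$, $s_0\in\R$ and $\vartheta\in[0,1]$,
\[
\int\varphi\,dV^q_{N_\ell}\le0.004\quad\text{if $\ell$ is even},
\qquad
\int\varphi\,dV^q_{N_\ell}\ge0.49\quad\text{if $\ell$ is odd}.
\]
\end{prop}

\begin{proof}
For a word $w$ of level $n\le\ell+1$ put
\[
y_w=\frac{v_{w1}}{64\,v_{w0}},\qquad
h_w=\frac1{v_w}\int\varphi_we^{-cZ_n}\,dV,\qquad
F(y)=\frac{1+64y}{64+y}.
\]
The function $F$ is increasing, $F(1/y)=1/F(y)$, $F(1)=1$ and $F(64)\ge32$.

On $\supp\varphi_{wi}$ we have $e^{-ci}/1.01\le e^{-cZ_n}\le e^{-ci}$. By
\eqref{eqleft}, the mass $v_w-v_{w0}-v_{w1}$ is at most $0.01e^{-c}(v_{w0}+v_{w1})$.
Since $e^c=64^2$, it follows that
\begin{equation}
\label{eqh}
h_w\approx_2\frac{v_{w0}+e^{-c}v_{w1}}{v_{w0}+v_{w1}}=\frac1{64F(y_w)}.
\end{equation}
At the level $\ell+1$, relations \eqref{eqequi} and \eqref{eqp} give
$v_{w1}/v_{w0}\le0.01$. Hence
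\begin{equation}
\label{eqhlast}
h_w\approx_31\quad\text{for $w$ of level }\ell+1.
\end{equation}

If $w$ has level $n\le\ell$, then $\int\varphi_{wi}\rho_n\,dV=e^{-Ki}v_{wi}h_{wi}$.
Dividing the two relations \eqref{eqequi} and using \eqref{eqp}, we find
\begin{equation}
\label{eqy}
y_w\approx_2128^{\varepsilon(w)}\,h_{w0}/h_{w1}.
\end{equation}
Let $Y_w=y_w^{\sigma(w)}$, and recall that $\sigma(w1)=\sigma(w)=-\sigma(w0)$.
Combining \eqref{eqh}--\eqref{eqy} gives
\begin{equation}
\label{eqrec}
Y_w\approx_8
\begin{cases}
128^{(-1)^n}F(Y_{w0})F(Y_{w1}),& n<\ell,\\
128^{(-1)^\ell},& n=\ell.
\end{cases}
\end{equation}
The error factor $1.01^8$ is less than $2$.

Suppose that $\ell$ is even. We claim that $Y_w\ge64$ on all even levels $n\le\ell$
and $Y_w\ge4$ on all odd ones. On the level $\ell$ this is immediate from
\eqref{eqrec}. Descending to an odd level gives $Y_w\ge32^2/(2\cdot128)=4$.
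Descending to an even level gives $Y_w\ge(128/2)F(4)^2\ge64$. This proves the claim.
As $n_0$ is odd, we obtain $y_\emptyset\ge4$. Thus $v_1\ge256v_0$, and
$v_0\le1/257<0.004$.

If $\ell$ is odd, the same induction applies to $1/Y_w$, with the parities exchanged.
It gives $y_\emptyset\le1/64$, that is, $v_1\le v_0$. By \eqref{eqleft},
$v_0\ge(1-2e^{-K})/2\ge0.49$.
\end{proof}

We can now prove the main result. In both parts of it the rates do not depend on $x$,
all off-diagonal rates not listed are zero, and all agents start in the state $1$.

\begin{theorem}
\label{thfail}
For every $\ep>0$ there are a continuous periodic function $\be$ with
$\|\be-1/2\|\le\ep$ and $\ka(\be)<10^5$, and a smooth periodic function $\varphi$ with
values in $[0,1]$, such that the following holds for the system
\eqref{eqchain}--\eqref{eqtilde}, with $A(t)=\be(t)/\al$.

(i) Let $d=2$ and $Q_{12}(t)=Q_{21}(t)=A(t)$. Then, for all $t$ in some non-empty open
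interval, $\E\tilde X_2^N(t)$ has no limit as $N\to\infty$.

(ii) Let $d=5$ and
\[
Q_{12}=A\varphi,\qquad Q_{14}=A(1-\varphi),\qquad Q_{23}=Q_{32}=Q_{45}=Q_{54}=A.
\]
Then there are $t_0$ and $n_0$ such that, for all $t\ge t_0$ and $\ell\ge n_0$, the
expected share $\E[\tilde X_2^{N_\ell}(t)+\tilde X_3^{N_\ell}(t)]$ is at most $0.004$
if $\ell$ is even and at least $0.4$ if $\ell$ is odd.

In particular, the fractional LLN fails for both systems.
\end{theorem}

\begin{proof}
We take $\be$ from \eqref{eqbeta}, with $n_0$ large, and $\varphi$ as above. In both
systems $|Q_{ii}|=A$ for all $i$. So \eqref{eqindex} holds, and at each step the
revising agent is chosen uniformly and independently of the clock.

(i) The chain $X_k$ is the Ehrenfest urn, and it is independent of the clock. Its
second coordinate has the expectation $\frac12[1-(1-2/N)^k]$. Since $S_k<t$ if and
only if $k<k(t)$,
\begin{equation}
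\label{eqEhr}
\E\tilde X_2^N(t)=\frac12\left[1-\E(1-2/N)^{k(t)}\right]=\frac12V_N^2([0,t)).
\end{equation}
By Proposition \ref{proptight}, the measures $V_{N_\ell}^2$ converge along some
sequence of even $\ell$ and along some sequence of odd $\ell$. By Proposition
\ref{propparity} the two limits differ. Name their distribution functions $G$ and $G'$
so that $G(t_1)>G'(t_1)$ for some $t_1\ge0$. By right continuity, $G(t_1)>G'(t_2)$ for
some $t_2>t_1$. For $t\in(t_1,t_2)$, the lower limit of \eqref{eqEhr} along one
sequence is at least $G(t_1)/2$, and its upper limit along the other is at most
$G'(t_2)/2$.

(ii) At her first revision an agent enters one of the groups $\{2,3\}$ and $\{4,5\}$,
and she never leaves it. This revision is the step from $k$ to $k+1$ with probability
$N^{-1}(1-1/N)^k$. It leads to the first group with probability $\varphi(S_k)$, and it
is counted in $\tilde X^N(t)$ if and only if $S_k<t$. Hence
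\[
\E[\tilde X_2^N(t)+\tilde X_3^N(t)]=\int_{[0,t)}\varphi\,dV_N^1.
\]
By tightness there is $t_0$ such that $V_N^1([t_0,\infty))\le0.09$ for all $N$. The
claim follows from Proposition \ref{propparity}.
\end{proof}

The reason for this failure is that the limiting operator does not determine a process.

\begin{theorem}
\label{thnonunique}
Let $\be$ be the function of Theorem \ref{thfail}. For every $\vartheta\in[0,1]$ and
every starting point, the martingale problem for $L$ has at least two solutions with
different laws.
\end{theorem}

\begin{proof}
Take a limit point of $S^{N_\ell}$ along even $\ell$ and another along odd $\ell$. Both
solve the martingale problem, by Proposition \ref{proptight}. By \eqref{eqVlim} and
Proposition \ref{propparity}, the number $\E\int_0^\infty e^{-u}\varphi(S(u))\,du$ is at
most $0.004$ for the first and at least $0.49$ for the second.
\end{proof}

\begin{remark}
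Within the class \eqref{eqindex}, the condition $\om_\be(r)=o(1/\log(1/r))$ thus
guarantees the fractional LLN, and the condition $\om_\be(r)=O(1/\log(1/r))$ does not.
We have not determined the critical value of $\ka(\be)$. Nor do we prove a convergence
theorem for an index depending on both $t$ and $x$, although Theorem \ref{thfail}
restricts any such theorem.
\end{remark}

\section*{Appendix: Notes and complements}

1. {\it Fractional LLN}.

The model \eqref{eqchain}--\eqref{eqtilde} comes from \cite{KM}. It rests on the limit
theory for position-dependent continuous time random walks of \cite{Ko09}, and it was
extended to more general interactions in \cite{KoTr}. Our example does not affect the
time-homogeneous Theorem 2.14.1 of \cite{KM}. There the index is a deterministic
function of the operational time $u$ in the limit, so that the clock has independent
increments. With time-dependent rates the index is evaluated at the current position
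of the clock, and this feedback is what the example exploits.

2. {\it Stable-like processes}.

The closest earlier result is due to Bass \cite{Bass}. He proved uniqueness for the
one-dimensional symmetric stable-like process, with the order in a compact subinterval
of $(0,2)$, under the conditions
\[
\om_\be(r)=o(1/\log(1/r)),\qquad\int_0^1\om_\be(r)\frac{dr}r<\infty.
\]
Jin \cite{Jin} treated higher dimensions and more general kernels under conditions of
the same type. Transition densities were constructed for differentiable or H\"older
continuous orders, see \cite{Ko00} and \cite{KKS}. In dimension one and for orders
below one, Theorem \ref{thunique} removes the second of Bass's conditions and weakens
the first. It covers, for instance, the modulus $1/(\log(1/r)\log\log(1/r))$. We know of
no earlier example of non-uniqueness for these operators with a continuous order
bounded away from $0$ and $2$.

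3. {\it Sources of the methods}.

For uniformly elliptic diffusions, continuity of bounded coefficients suffices for
uniqueness \cite{SV}, in contrast with Theorem \ref{thnonunique}. With measurable
coefficients uniqueness can fail in dimension three and higher, as shown by Nadirashvili
\cite{Nad}, see also \cite{Saf}. From these works we take the general idea of nesting
infinitely many scales so that two approximations select different limits. Apart from
its error factors, \eqref{eqrec} is the standard recursion for the Ising model on a
binary tree, here in an alternating field. Proposition \ref{propparity} is the
dependence on boundary conditions in that model, see \cite[Chapter 12]{Geo}.

In Section \ref{secsmall} we freeze the coefficients, as in \cite{SV}, on a scale that
depends on the frequency, as in the paradifferential calculus \cite{Bony}. The modulus
$1/\log(1/r)$ is also familiar from variational problems with a variable exponent
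\cite{Zh}. There it excludes the Lavrentiev phenomenon whatever the constant, whereas
in our problem the size of the constant matters.

\end{document}
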